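# Counting the junction trees of a decomposable graph one link at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the known product formula for the number of junction trees of a finite decomposable graph, connected or not. The proof is a single induction that counts the junction trees containing a given set of links, whenever there is at least one such tree. It does not use maximal weight spanning trees, a product decomposition of the set of junction trees, or any earlier formula for counting trees. The same induction justifies a simple way of drawing a junction tree uniformly at random.

## 1 Introduction

Decomposable graphs, also known as chordal graphs, describe the conditional independences of an important class of statistical models, and computation with these models is usually organized around a junction tree. One graph may have many junction trees. A Markov chain that moves among trees, such as that of Green & Thomas (2013), must correct for this multiplicity, and so needs to know its value.

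Thomas & Green (2009) expressed the value as a product with one factor for each distinct separator. For connected graphs an equivalent formula had been given by Ho & Lee (1989), and was revisited by Kumar & Madhavan (2002). The usual derivation has two stages. One shows that the links belonging to different separators can be chosen independently, and then counts the choices for each separator using a theorem of Moon (1970) or the matrix-tree theorem. Here we replace both stages by one double count. We ask how many junction trees contain a prescribed set of links, and find that prescribing one more link changes the conjectured answer by a ratio that is easily summed.

We first set out the definitions and describe a partition of the cliques that contain a given intersection. The induction follows, with the product formula as a special case. We then read off a sampling method, and close by comparing the argument with earlier ones and identifying the ideas it borrows. No cited result is used in the proofs.

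## 2 Definitions and basic properties

Let $G$ be a graph with a finite, non-empty vertex set $V$. Its *cliques* are its maximal complete sets of vertices. Our terminology largely follows Thomas & Green (2009).

**Definition 1** *The graph $G$ is decomposable if its cliques have an ordering $C_1,\dots,C_c$ in which, for every $i<c$, the set*
$$S_i=C_i\cap(C_{i+1}\cup\dots\cup C_c)$$
*is contained in some $C_k$ with $k>i$. The sets $S_1,\dots,S_{c-1}$, which may include repeats, are the separators.*

A *link* is an unordered pair $CD$ of distinct cliques, and its *label* is the possibly empty set $C\cap D$. We identify a tree on the cliques with its set of links.

**Definition 2** *A junction tree is a tree whose nodes are the cliques of $G$, such that for all $C$ and $D$ each node on the path from $C$ to $D$ contains $C\cap D$.*

For $U\subseteq V$, write $K_U$ for the set of cliques containing $U$. A tree on the cliques is a junction tree exactly when every non-empty $K_U$ induces a connected subgraph. Indeed, Definition 2 keeps the path between two members of $K_U$ inside $K_U$, and the converse follows on taking $U=C\cap D$.

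From now on $G$ is decomposable. It then has a junction tree whose labels are $S_1,\dots,S_{c-1}$. To see this, link each $C_i$ with $i<c$ to one later clique containing $S_i$. This gives a tree with the stated labels. If $C_i$ is a member of $K_U$ other than the last, then $U\subseteq S_i$, so $C_i$ is linked to a later member of $K_U$. Hence $K_U$ is connected.

## 3 Grouping the cliques that contain a given intersection

Let $\mathcal L$ be the set of all intersections of two distinct cliques. Take $S\in\mathcal L$, and let $A$ be any set of links.

**Definition 3** *Distinct cliques $C,D\in K_S$ are tied if $C\cap D\ne S$ or $CD\in A$. The $S$-blocks of $A$ are the components of the graph on $K_S$ formed by the tied pairs. A link is $S$-crossing if it joins two different $S$-blocks.*

These notions do not depend on a choice of tree. The ends of an $S$-crossing link are not tied, so such a link has label $S$ and is not in $A$.

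Now let $J$ be any junction tree containing $A$, and let $T_S$ be its subtree on $K_S$. Form the forest $F_S$ by deleting from $T_S$ the links of $J\setminus A$ that have label $S$. Each link of $F_S$ joins tied cliques. Conversely, tied cliques $C$ and $D$ are connected in $F_S$. For if $CD\in A$, it is itself a link of $F_S$. Otherwise $C\cap D\supsetneq S$, and since every node on the path from $C$ to $D$ in $J$ contains $C\cap D$, that path lies in $T_S$ and has no link labelled $S$.

The components of $F_S$ are therefore the $S$-blocks. Deleting $m$ links from a tree leaves $m+1$ components, and the deleted links are just those of its links that join different components. We have proved the following.

**Theorem 4** *Let $J$ be a junction tree containing $A$, and let $q$ be the number of $S$-blocks of $A$. These blocks are the components of $F_S$. The $S$-crossing links of $J$ are the links of $J\setminus A$ labelled $S$, and there are exactly $q-1$ of them.*

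## 4 The number of junction trees containing a given set of links

Put $t_S=|K_S|$. If the $S$-blocks of $A$ have sizes $f_1,\dots,f_q$, define
$$\nu_A(S)=t_S^{\,q-2}f_1\cdots f_q,\qquad\text{and set}\qquad \Phi_A=\prod_{S\in\mathcal L}\nu_A(S).$$
Note that $\nu_A(S)=1$ when $q=1$.

Let $\mu_A$ be the number of junction trees containing $A$. We show that $\mu_A=\Phi_A$ whenever $A$ is contained in some junction tree $J$, by induction on the number $c-1-|A|$ of missing links.

If no link is missing then $A=J$ and $\mu_A=1$. By Theorem 4 every $K_S$ is a single block, so $\Phi_A=1$ also.

Otherwise, let $S$ be the label of a link of $J\setminus A$, and let the $S$-blocks have sizes $f_1,\dots,f_q$. By Theorem 4, $q\ge2$ and every junction tree containing $A$ has exactly $q-1$ links that are $S$-crossing. Counting these trees with one such link marked gives
$$(q-1)\,\mu_A=\sum_e\mu_{A\cup\{e\}},\tag{1}$$
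where $e$ runs over all $S$-crossing links.

To apply the induction hypothesis, we check that each $A\cup\{e\}$ lies in a junction tree. This is clear if $e\in J$. If not, the path in $J$ between the ends of $e$ stays in $K_S$ and passes from one block to another, so it includes an $S$-crossing link $e'$. Replacing $e'$ by $e$ gives a tree containing $A\cup\{e\}$. A set $K_U$ loses a link in this exchange only if it contains both ends of $e'$. But then $U\subseteq S$, so $K_U\supseteq K_S$ contains the whole cycle formed by the path and $e$, and remains connected. The new tree is thus a junction tree.

Suppose that $e$ joins blocks $i$ and $j$. Adding $e$ to $A$ merges these two $S$-blocks. It changes no $U$-block for $U\neq S$, because the ends of $e$ intersect in $S$ and so, if both are in $K_U$, are already tied there. Hence
$$\mu_{A\cup\{e\}}=\Phi_{A\cup\{e\}}=\Phi_A\,\frac{f_i+f_j}{t_S\,f_if_j}.\tag{2}$$
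There are $f_if_j$ links between blocks $i$ and $j$, so (1) becomes
$$(q-1)\,\mu_A=\frac{\Phi_A}{t_S}\sum_{i<j}(f_i+f_j)=(q-1)\,\Phi_A,$$
since each $f_i$ occurs $q-1$ times in the sum and $f_1+\dots+f_q=t_S$. Dividing by $q-1$ completes the induction, and gives our main result.

**Theorem 5** *If a set of links $A$ is contained in at least one junction tree of a decomposable graph, then it is contained in exactly $\prod_{S\in\mathcal L}\nu_A(S)$ of them.*

Now take $A=\emptyset$, and let $m_S$ be the number of times that $S$ occurs among the separators. Applying Theorem 4 to the tree constructed in section 2 shows that there are $m_S+1$ blocks for $S$. In particular, a set that is not a separator contributes the factor 1. By the same theorem the block sizes can be read from any junction tree. This is the formula of Thomas & Green (2009, Theorems 6 and 7).

**Theorem 6** *Let $G$ be a decomposable graph, not necessarily connected, and let $J$ be any of its junction trees. For a separator $S$ of multiplicity $m_S$, let $t_S$ be the number of cliques containing $S$. Let $f_{S,1},\dots,f_{S,m_S+1}$ be the sizes of the components left when the links labelled $S$ are deleted from the subtree of $J$ on these cliques. Then $G$ has*
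$$\mu(G)=\prod_S\Bigl(t_S^{\,m_S-1}\prod_{j=1}^{m_S+1}f_{S,j}\Bigr)\tag{3}$$
*junction trees, where $S$ runs over the distinct separators.*

For example, suppose the cliques are $\{1,2,3\}$, $\{1,2,4\}$, $\{1,5\}$ and $\{1,6\}$. The separator $\{1,2\}$ contributes 1, and $\{1\}$ has blocks of sizes $2,1,1$, so $\mu(G)=4\times2=8$. Five links are $\{1\}$-crossing. The one joining $\{1,5\}$ to $\{1,6\}$ lies in 4 junction trees, and each of the others lies in 3. Equation (1) reads $2\times8=4+3+3+3+3$.

Moon's theorem is another special case of Theorem 5. If $G$ has $p$ vertices and no edges, every tree on its $p$ cliques is a junction tree, and the $\emptyset$-blocks of a forest $A$ are its components. So a forest on $p$ nodes with component sizes $f_1,\dots,f_q$ extends to a tree in $p^{q-2}f_1\cdots f_q$ ways. In particular, the factor for $S$ in (3) is the number of ways to reconnect $F_S$, which is how Thomas and Green define it.

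## 5 Drawing a junction tree at random

The induction can be run as an algorithm, starting from $A=\emptyset$.

1. Take the first $S\in\mathcal L$, in some fixed order, that has $q\ge2$ blocks. If there is none, output $A$ and stop.
2. Choose $C$ uniformly from $K_S$.
3. Choose uniformly one of the $q-1$ blocks not containing $C$, and choose $D$ uniformly from it.
4. Add $CD$ to $A$ and return to step 1.

The exchange in section 4 shows that $A$ always lies in a junction tree, and Theorem 4 shows that it equals that tree when the algorithm stops. By (2) and Theorem 5, a given link $e$ between blocks $i$ and $j$ is selected with probability
$$\frac1{t_S(q-1)}\Bigl(\frac1{f_i}+\frac1{f_j}\Bigr)=\frac{\mu_{A\cup\{e\}}}{(q-1)\,\mu_A}.$$
To reach a given junction tree containing $A$, the algorithm must select one of the $q-1$ links of that tree that are $S$-crossing. Having selected $e$, it reaches the tree with probability $1/\mu_{A\cup\{e\}}$, by induction on the number of missing links. Summing over these $q-1$ choices gives $1/\mu_A$. The output is therefore uniform over the junction trees of $G$.

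## 6 Comparison with earlier proofs

The proof of Thomas & Green (2009) draws on three outside results: the characterization of junction trees as spanning trees of maximal weight (Jensen 1988), the fact that all junction trees carry the same collection of labels (Lauritzen 1996), and Moon's theorem. It then argues that rearrangements for different separators can be combined freely. Our proof needs neither the weights nor that last step. The other two results come out along the way, the invariance of the labels from Theorem 4 and Moon's theorem from Theorem 5.

Hofer-Temmel & Lehner (2018) construct a bijection between junction trees and a product of sets of spanning trees of contracted multigraphs. Their argument is considerably longer, but covers infinite locally finite graphs, which ours does not. They show that in the finite case their decomposition coincides with that of Ho & Lee (1989), whose factors are evaluated by the matrix-tree theorem. We rely on their account, and on that of Markenzon, Oliveira & Vinagre (2023), for Ho and Lee's work. Kumar & Madhavan (2002) obtain the count from a structure theorem for an auxiliary hypergraph. The short proof of Moon's theorem by Cameron & Kagan (2022), which supplies a single factor, also rests on the matrix-tree theorem.

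The individual ideas in our argument have precedents. For $A=\emptyset$, the blocks of Definition 3 are the equivalence classes used by Hofer-Temmel and Lehner, and $F_S$ is the forest of Thomas and Green. Exchanging a link for another with the same label is a standard operation on junction trees; see Jensen & Jensen (1994) and Galinier, Habib & Paul (1995). Counting trees with a marked edge is classical. Merging two blocks with weight $f_i+f_j$, with total weight $(q-1)t_S$, is the additive coalescent, whose connection with tree enumeration and sampling is developed by Pitman (1999). Theorem 5 could also be deduced from the known product decomposition together with Moon's theorem. What we add is the observation that, taken as the induction hypothesis, it can be proved directly without either of them.
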